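# Incremental space-filling design based on coverings: collinear designs for large exponents and bounds on the mesh-ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nogales Gómez, Pronzato and Rendas construct nested designs by greedy maximization of an integrated covering measure with exponent $q$. They suggest that the method shares the 50% covering efficiency of coffee-house design. We show that it does not, working with the untruncated criterion on convex domains. For any fixed dimension $d\ge2$ and all large $q$, if one facet of the hypercube is shrunk by the factor $1-q^{-2/3}$, then the first $q^{1/3-o(1)}$ greedy points are collinear. Over all convex bodies of dimension $d$, the worst covering efficiency at size $n$ tends to $1/n$ as $q\to\infty$, the value already guaranteed by the first point alone. On the positive side, for $d\ge2$ and $q\ge1$ the greedy designs are quasi-uniform on every convex body. Their mesh-ratio is $O(\sqrt{q+d})$ on bodies whose volume radius is comparable to their diameter, hypercubes included. This order is attained when $q\le d$, and when $q$ is large enough in terms of $d$.

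**Keywords:** Covering radius; Mesh-ratio; Greedy algorithm; Quantization; Space-filling design

## 1 Introduction and motivation

An incremental design is a sequence of points in a domain $\mathcal X\subset\mathbb R^d$ that should fill $\mathcal X$ well wherever it is stopped. The reference construction is coffee-house design, which repeatedly adds a point farthest from those already chosen. At every size, its covering radius is at most twice the optimum and its mesh-ratio is at most 2 [2, 8].

Nogales Gómez, Pronzato and Rendas [7] propose instead to maximize greedily a submodular criterion $I_{B,q}$. When the range $B$ is at least the diameter of $\mathcal X$, this is the greedy minimization of the $L^{q+1}$ quantization error, which tends to the covering radius as $q\to\infty$. The method almost always beats coffee-house design in their experiments. They suggest that it inherits the 50% guarantee, or satisfies a stronger one, and they point out that they have no bound on its mesh-ratio. This paper examines which guarantees can hold.

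**Background.** The $1-1/e$ bound of [6] applies to $I_{B,q}$ but, as noted in [7], does not transfer to the covering radius. Greedy quantization was analyzed by Luschgy and Pagès [5], who obtained the optimal rate $n^{-1/d}$ for the quantization error; see also [1]. These results concern a fixed exponent. Separation and covering properties of optimal, non-nested quantizers were established by Gruber [3].

Pronzato and Zhigljavsky [8] showed that the mesh-ratio of any nested sequence has limit superior at least 2. They also gave efficiency bounds for any construction whose new points keep away from the old ones. The cost of incrementality itself, for finite sets, is studied in [4]. We know of no earlier counterexample to the suggestion of [7], and of no earlier mesh-ratio bound for that construction.

**Claims.** Large exponents, for which the criterion is closest to the covering radius, can make the greedy algorithm fail completely. For $d\ge2$ and large $q$, we exhibit domains on which it places a long run of points on one line (Theorem 1). These domains depend on $q$ and can converge to the hypercube (Corollary 1). With elongated domains, the same construction gives the limiting worst-case efficiency, $1/n$ (Theorem 2). For $q=1$, the 50% bound already fails on the unit interval (Example 1).

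A weaker guarantee does hold. For $d\ge2$ and $q\ge1$, the mesh-ratio and the inverses of the covering and packing efficiencies are at most $\sqrt{q+d}$ times a shape factor (Theorem 3). For the mesh-ratio, neither the dependence on $q$ nor that on $d$ can be improved (Theorem 4).

**Paper organization.** Section 2 collects elementary properties of the algorithm. Section 3 treats the covering efficiency and Section 4 the mesh-ratio. The longer proofs are in the appendix.

**Basic definitions and notation.** The domain $\mathcal X$ is always a convex body. We write $\|\cdot\|$ for the Euclidean norm and $V_d$ for the volume of the unit ball. For a finite design $Z\subset\mathcal X$, let $d(z,Z)$ be the distance from $z$ to $Z$, and set
$$\mathsf{CR}(Z)=\max_{z\in\mathcal X}d(z,Z),\qquad \mathsf{PR}(Z)=\tfrac12\min_{x\ne x'\in Z}\|x-x'\|,\qquad \rho(Z)=\frac{\mathsf{CR}(Z)}{\mathsf{PR}(Z)}.$$
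These are the covering radius, the packing radius and the mesh-ratio. The best values of the two radii for $n$ points are $\mathsf{CR}_n^\star$ and $\mathsf{PR}_n^\star$. An $n$-point design has covering efficiency $\mathsf{CR}_n^\star/\mathsf{CR}(Z)$ and packing efficiency $\mathsf{PR}(Z)/\mathsf{PR}_n^\star$. Throughout, $p=q+1\ge2$.

## 2 Greedy maximization of the covering measure

### 2.1 Definitions and optimality conditions

Let $F_Z(r)$ be the fraction of $\mathcal X$ within distance $r$ of $Z$. The criterion of [7] is $I_{B,q}(Z)=\int_0^Br^qF_Z(r)\,dr$. We take $B\ge\operatorname{diam}\mathcal X$, as in the numerical study of that paper. Then
$$I_{B,q}(Z)=\frac1p\Big(B^p-\frac{J(Z)}{\operatorname{vol}\mathcal X}\Big),\qquad J(Z)=\int_{\mathcal X}d(z,Z)^p\,dz.$$
A *greedy sequence* starts from $X_0=\emptyset$ and sets $X_{n+1}=X_n\cup\{x_{n+1}\}$, where $x_{n+1}$ minimizes $J(X_n\cup\{x\})$ over $\mathcal X$. All our results hold however ties are broken.

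For a current design $X$, write $D(z)=d(z,X)$. The *weight* of a set is the integral of $D^p$ over it. A candidate $x$ *improves* $z$ if $\|z-x\|<D(z)$, and its *gain* is $J(X)-J(X\cup\{x\})$.

Projection onto $\mathcal X$ does not increase distances to points of $\mathcal X$. Hence the greedy point is optimal among all points of $\mathbb R^d$, and $\mathsf{CR}_n^\star$ is unchanged if points outside $\mathcal X$ are allowed.

Let $\mathcal V\subset\mathcal X$ be the Voronoi cell of a greedy point $x$ when it is inserted. Then $x$ minimizes $x'\mapsto\int_{\mathcal V}\|z-x'\|^pdz$, so
$$\int_{\mathcal V}(z-x)\,\|z-x\|^{p-2}\,dz=0.\tag{1}$$
We shall also use a consequence of the parallelogram identity, valid for any four points:
$$\|z-x\|^2+\|z'-x\|^2\ \ge\ \|z-x_0\|^2+\|z'-x_0\|^2-2\Big\|\frac{z+z'}2-x_0\Big\|^2.\tag{2}$$
Thus one candidate cannot substantially improve two points that are nearly opposite with respect to a design point $x_0$.

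### 2.2 A first counterexample

**Example 1 ($\mathcal X=[0,1]$, $q=1$).** Here $x_1=1/2$. An interval of length $L$ between two design points is best split at its midpoint, with gain $L^3/16$. An end interval of length $b$ is best split at distance $b/3$ from the boundary, with gain $(2b/3)^3$. New intervals have smaller gains than their parents, so splits occur in decreasing order of gain.

Consider the design just before the first end interval of length $1/162$ is split. An inner interval has been split exactly when $(81L)^3>16/27$. This holds for $81L\ge27/32$ and fails for $81L\le3/4$.

On each side, the end splits have created inner intervals with $81L=27,9,3,1$. These have been cut into $64,16,4,2$ pieces, so the design has 173 points. The next point treats one end only. Hence $\mathsf{CR}(X_{174})=1/162$, while $\mathsf{CR}^\star_{174}=1/348$. The efficiency is $27/58<1/2$. □

## 3 Covering efficiency for large exponents

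### 3.1 Tapered boxes

Let $d\ge2$, and write points as $(\xi,y)\in\mathbb R^{d-1}\times\mathbb R$. Take a box $S=\prod_{i<d}[-s_i,s_i]$ with $\sum s_i^2=1$, and a height $0<h\le2\min s_i$. For small $c>0$, define
$$\mathcal X(S,h,c)=\{(\xi,y):\ 0\le y\le h,\ \xi\in f(y)S\},\qquad f(y)=1-cy.$$
Its *axis* is the line $\xi=0$. Any design on the axis has covering radius at least 1.

Let $\theta_n$ be the minimum of $1-k/k'$ over integers $k<k'\le8n$ of the form $2^a3^b$.

**Theorem 1.** *For each $d\ge2$ there is a constant $C_d$ with the following property. If $n\ge2$ and*
$$C_d\,\frac{n\log p}{hp}\ \le\ c\ \le\ \frac1{C_d}\min\Big\{\frac{\theta_nh}{n^2},\ \frac1{\sqrt p}\Big\},\tag{3}$$
*then the first $n$ points of every greedy sequence in $\mathcal X(S,h,c)$ lie on the axis.*

The proof is in the appendix. The idea is as follows. For large $p$, almost all the weight lies at the points farthest from the design. A point on the axis cuts a horizontal slab into two slabs of nearly equal weight. The taper makes one of the two slightly heavier, and it separates the weights of different pairs by very large factors.

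By (2), no candidate can remove much more than the weight of the heavier slab of the dominant pair. A point on the axis removes almost all of that weight. It is therefore preferred, although it barely changes the covering radius, and the situation repeats.

Tijdeman [9] proved that there is an absolute constant $K_0\ge1$ such that $k'-k>k/(\log k)^{K_0}$ for all integers $3\le k<k'$ of the form $2^a3^b$. Hence
$$\theta_n\ge\tfrac12(\log 8n)^{-K_0}.\tag{4}$$
We set $K=K_0+2$. Inequality (4) only affects how fast $n$ may grow with $q$. For fixed $n$, it is enough that $\theta_n>0$.

### 3.2 Domains close to the hypercube

Let $\mathcal C_{d,q}$ be the convex hull of one facet of $[0,1]^d$ and of the opposite facet, shrunk about its center by the factor $1-q^{-2/3}$.

**Corollary 1.** *Fix $d\ge2$. For all large $q$ and all $n\le q^{1/3}/(\log q)^K$, every greedy design $X_n$ in $\mathcal C_{d,q}$ is collinear, and*
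$$\mathsf{CR}(X_n)\ge\frac{\sqrt{d-1}}2,\qquad \frac{\mathsf{CR}_n^\star}{\mathsf{CR}(X_n)}\le\frac{\sqrt2}{\lfloor n^{1/d}\rfloor}.$$

*Proof.* After scaling, the domain is a tapered box with $h=2/\sqrt{d-1}$ and $ch=q^{-2/3}$. By (4), condition (3) holds at the largest allowed $n$ when $q$ is large. A regular grid gives $\mathsf{CR}_n^\star\le\sqrt d/(2\lfloor n^{1/d}\rfloor)$. ∎

### 3.3 The worst convex domain

Let $e(n,q,d)$ be the infimum of $\mathsf{CR}_n^\star/\mathsf{CR}(X_n)$ over all convex bodies of $\mathbb R^d$ and all their greedy sequences.

**Theorem 2.** *Fix $d\ge2$. As $q\to\infty$, uniformly for $1\le n\le q^{1/5}/(\log q)^K$,*
$$e(n,q,d)=\frac{1+o(1)}n.$$

*Proof.* For the upper bound we may assume $n\ge2$. Take $h=1/(n\log q)$ and $s_i=h/2$ for $i\ge2$. The interval (3) is nonempty when $p/\log^2p\ge C_d^4n^3/(\theta_nh^2)$, and by (4) this holds for large $q$. Theorem 1 then gives $\mathsf{CR}(X_n)\ge1$. Cutting the long side of the box into $n$ equal parts gives
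$$\mathsf{CR}_n^\star\le\sqrt{n^{-2}+(d-1)h^2/4}=(1+o(1))/n.$$

For the lower bound, let $\mathcal X$ be any convex body and put $R=\mathsf{CR}(X_1)$. Shrink $\mathcal X$ by the factor $1/(2p)$ about a point farthest from $x_1$. Since $\operatorname{diam}\mathcal X\le2R$, the image stays at distance at least $R(1-1/p)$ from $x_1$. Thus
$$\tfrac14(2p)^{-d}R^p\le J(X_1)/\operatorname{vol}\mathcal X\le(\mathsf{CR}_1^\star)^p.$$
It follows that $\mathsf{CR}(X_n)\le R\le(1+o(1))\mathsf{CR}_1^\star$.

Two intersecting balls of radii $r$ and $r'$ lie in a ball of radius $r+r'$. As $\mathcal X$ is connected, merging the balls of an optimal covering one at a time gives $\mathsf{CR}_1^\star\le n\,\mathsf{CR}_n^\star$. ∎

**Remark 1 (Quantization error).** In these tapered boxes, Lemma 1 of the appendix shows that $(J(X_n)/\operatorname{vol}\mathcal X)^{1/p}\ge1-o(1)$. The optimal quantization error is at most $\mathsf{CR}_n^\star$. The algorithm therefore loses the same factor for the quantity that it minimizes. □

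**Remark 2 (Discretization).** In [7], the integral and the set of candidates are replaced by finite sets. Fix $\mathcal X$, $q$ and $n$. Let the integration measure converge weakly to the uniform one, and let the candidates become dense. The discretized criterion converges uniformly over designs of at most $n$ points, so every limit of the computed designs is a greedy design. The loss of efficiency thus persists for all sufficiently fine discretizations. □

## 4 Spacings and mesh-ratio

Define the shape factor
$$\nu=\frac{(\operatorname{vol}\mathcal X/V_d)^{1/d}}{\operatorname{diam}\mathcal X}\in(0,1].$$
Since $V_d\le(2\pi e/d)^{d/2}$, hypercubes of all dimensions have $\nu\ge(2\pi e)^{-1/2}>1/5$.

**Theorem 3.** *There is an absolute constant $C$ such that, for $d\ge2$ and $q\ge1$, every greedy sequence in a convex body satisfies*
$$\mathsf{CR}(X_n)\le\Gamma\;\mathsf{PR}(X_{n+1})\quad(n\ge1),\qquad \Gamma=C\nu^{-3/2}\sqrt{q+d}.$$
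*Consequently the mesh-ratio is at most $\Gamma$, and both efficiencies are at least $1/\Gamma$, at every size at which they are defined.*

The method is thus an instance of the relaxed greedy packing of [8]. The last assertion follows as in [8, Theorem 3.6], from the pigeonhole inequalities $\mathsf{PR}(X_{n+1})\le\mathsf{CR}_n^\star$ and $\mathsf{PR}_{n+1}^\star\le\mathsf{CR}(X_n)$.

**Theorem 4.** *Let $d\ge2$.*

*(i) In $[0,1]^d$, for every $q\ge1$, every greedy sequence has $\rho(X_2)\ge\sqrt d/3$.*

*(ii) Let $S$ be a cube, $h=2/\sqrt{d-1}$ and $c=4/\sqrt p$. If $q$ is large enough in terms of $d$, every greedy sequence in $\mathcal X(S,h,c)$ has $\rho(X_2)\ge\sqrt q/6$.*

The domains in (ii) converge to a hypercube. Among bodies with $\nu\ge1/5$, the worst mesh-ratio therefore has exact order $\sqrt{q+d}$ when $1\le q\le d$, and when $q$ is large in terms of $d$.

## 5 Conclusions

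For $d\ge2$, the covering-based construction has no positive efficiency guarantee that is uniform in $q$ and $n$, even in an arbitrarily small neighborhood of the hypercube. For each fixed $q\ge1$ it is quasi-uniform. Both facts support the advice of [7] to keep $q$ moderate, for a reason independent of discretization.

Two questions remain open. For fixed $d\ge2$ and bodies with $\nu\ge1/5$, we have placed the worst covering efficiency over all sizes between order $q^{-1/2}$ and $q^{-1/(3d)+o(1)}$, without finding the exact exponent. We also do not decide whether the 50% bound holds in the exact hypercube, for $d\ge2$ and the recommended range $q\in[5,25]$.

## Appendix

### Proof of Theorem 1

Set $\ell=h/(8n)$ and $\tau=18(d+3)\log(6p)/p$. Constants in $O(\cdot)$ depend only on $d$. A term $o(1)$ can be made uniformly small by increasing $C_d$, and $u\ll v$ means $u=o(1)v$. Condition (3) gives
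$$c^2\ll1/p\le\tau\ll c\ell,\qquad ch\ll\theta_n\ell^2\le\ell^2.\tag{5}$$
In particular, $1/p\ll c\ll\ell$ and $n\ll p$. Also $h\le2$ and $\operatorname{diam}\mathcal X\le3$.

**Lemma 1.** *Let $L\subset\mathcal X$ be a convex body, and let $g\ge0$ be 1-Lipschitz on $L$ with maximum $R\in[1/2,3]$. Then*
$$\operatorname{vol}(L)\,(R^2-\tau)^{p/2}\le p^{-3}\int_Lg^p.$$

*Proof.* Shrink $L$ by the factor $1/(6p)$ about a maximizer. On the image $g\ge R(1-1/p)$, so $\int_Lg^p\ge\frac14(6p)^{-d}R^p\operatorname{vol}L$. On the other hand, $(R^2-\tau)^{p/2}\le R^pe^{-p\tau/18}=(6p)^{-d-3}R^p$. ∎

**Gaps and levels.** The *corners* at height $y$ are the points $(f(y)w,y)$, where $w$ is a vertex of $S$. A design on the axis cuts $[0,h]$ into *gaps*, of two kinds:

- An *inner* gap lies between two design points. Its *peak* $m$ is its midpoint, and its *radius* $r$ is half its length.
- An *end* gap contains $0$ or $h$. That endpoint is its peak, and its radius is its length.

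For a gap $G$, let $|G|$ be its length, $\mathcal X_G$ the slab of points with height in $G$, and $W(G)$ the weight of this slab. The *level* of $G$ is $\Lambda(G)=f(m)^2+r^2$. On $\mathcal X_G$,
$$D^2=\|\xi\|^2+(r-|y-m|)^2\le\Lambda(G)-\big(f(y)^2-\|\xi\|^2\big)-(r-2c)|y-m|.$$
Suppose $r\ge4c$. The level is then the maximum of $D^2$ on the slab. Since $s_i\ge h/2\ge r/2$, we also obtain, for $z\in\mathcal X_G$ and $\eta>0$,
$$D(z)^2\ge\Lambda(G)-\eta\ \Longrightarrow\ z\text{ is within }O(\eta/r)\text{ of a corner at height }m.\tag{6}$$

**Splits.** An axis point at height $v\in G$ splits $G$ into a lower and an upper gap, called *twins*. Let $\alpha,\beta$ be their radii, so that their peaks are $v-\alpha$ and $v+\beta$. We have $i\alpha+j\beta=|G|$, where each coefficient is 1 for an end gap and 2 for an inner gap. The first point splits $G=[0,h]$, with $i=j=1$. The levels of the twins are
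$$\Lambda_-=1+(\alpha+c)^2-2cv+O(c^2),\qquad\Lambda_+=1+(\beta-c)^2-2cv+O(c^2).$$

Assume $|G|\ge\ell/2$. Let $v^*$ be the height at which $\beta-\alpha=2c$, and let $\Lambda^*$ be the larger of the two levels there. At $v^*$ these levels differ by $O(c^2)$.

For $v\ge v^*$, the derivative of $\Lambda_-$ is at least $\alpha-c\ge|G|/5$. For $v\le v^*$, that of $\Lambda_+$ is at most $-\beta\le-|G|/5$. Hence
$$\max(\Lambda_-,\Lambda_+)\ge\Lambda^*+|G|\,|v-v^*|/5-O(c^2).\tag{7}$$
Call the split *balanced* if $|v-v^*|\le6\tau/|G|$. In that case, with $\bar r=(\alpha+\beta)/2$,
$$\beta-\alpha=(2+o(1))c,\qquad\Lambda_\pm=\Lambda^*+O(\tau)=1+\bar r^2-2cv+O(\tau).\tag{8}$$

Give the first two gaps *order* 2. The twins created from a gap of order $k$ have order $2k$ if that gap is inner, and $3k$ otherwise. A greedy design is *regular* if it lies on the axis, all its splits were balanced, and all orders are at most $8n$. This definition involves only explicit constants, so implied constants do not accumulate in the induction below.

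**Lemma 2.** *In a regular design:*

*(i) a gap of order $k$ has $|r-h/k|\le3c$;*

*(ii) the levels of two gaps that are not twins differ by at least $c\ell$, and a smaller order means a higher level;*

*(iii) of two twins, one has at least $1+c$ times the weight of the other.*

*Proof.* (i) Argue by induction, using $0\le\beta-\alpha\le3c$. The first two radii are within $3c/2$ of $h/2$. An inner gap of radius $r$ produces radii within $3c/2$ of $r/2$, with $\bar r=r/2$. An end gap produces radii within $2c$ of $r/3$, with $|\bar r-r/3|\le c/2$. This proves (i). It also shows that twins of order $k$ have $|\bar r-h/k|\le3c/2$.

(ii) A gap of order $k$ has level $1+(h/k)^2+O(ch)$. For $k<k'$ we have $(h/k)^2-(h/k')^2\ge\theta_n\ell^2\gg ch$, which settles the case of distinct orders.

Now take two pairs of twins of the same order $k$, created at heights $v<v'$. Strictly nested gaps have different orders, so these four gaps do not overlap. The upper twin at $v$ and the lower twin at $v'$ are therefore inner gaps inside $[v,v']$, and $v'-v\ge4h/k-12c$. The two values of $\bar r^2$ differ by at most $6ch/k+O(c^2)$. By (8), the levels differ by at least $8ch/k-6ch/k-O(\tau)\ge c\ell$.

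(iii) When the point $(0,v)$ creating the twins was inserted, its cell consisted of the two slabs between $v$ and their peaks. Let $I_-,I_+$ be the weights of these slabs. By (1), the integrals of $|y-v|D^{p-2}$ over them are equal.

By Lemma 1, each of these integrals and weights may be restricted to $D^2\ge\Lambda_\pm-\tau$, with relative error $O(p^{-3})$. On these sets $D^2=\Lambda^*+O(\tau)$, and by (6) $|y-v|$ equals $\alpha$ or $\beta$ up to $O(\tau/\alpha)$. Thus
$$\frac{I_-}{I_+}=\frac\beta\alpha\Big(1+O\Big(\frac\tau{\alpha^2}\Big)\Big)=1+(2+o(1))\frac c\alpha.\tag{9}$$
Since $c\ll\alpha\le1$, this ratio lies between $1+c$ and $1+o(1)$.

The horizontal sections shrink with height, so the lower half of an inner slab is at least as heavy as its upper half. A lower twin thus has weight at least $2I_-$ if it is inner, and $I_-$ otherwise. An upper twin has weight at most $2I_+$ if it is inner, and $I_+$ otherwise. This proves (iii), unless the lower twin is an end gap and the upper twin is inner.

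In that remaining case, let $m$ be the upper peak. The map
$$(\xi,m-t)\mapsto\big(\xi f(m+t)/f(m-t),\ m+t\big)$$
sends the lower half of the upper slab onto its upper half. Its Jacobian has absolute value $1-O(c)$, and it decreases $D^2$ by $O(ct)$. Where $D^2\ge\Lambda_+-\tau$ we have $t=O(c)$, so this decrease is $O(c^2)\ll1/p$. The upper twin therefore has weight $(2-o(1))I_+\ge\frac32I_-$. ∎

**The induction.** By strict convexity and symmetry, $x_1$ lies on the axis. Comparison with $(0,v^*)$ and Lemma 1 give $\max(\Lambda_-,\Lambda_+)\le\Lambda^*+\tau$. By (7), $X_1$ is regular.

Let $X$ be a regular design with fewer than $n$ points. Put $J=J(X)$ and $R=\mathsf{CR}(X)$. Consider a gap of highest level $R^2$, together with its twin if that twin has not been split. Let $G$ be the heavier of these gaps, and $G'$ the other one if it exists. Let $m$ and $r$ be the peak and radius of $G$.

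All remaining gaps have level at most $R^2-c\ell$. Thus $W(G)\ge J/3$ by Lemma 1, and $\Lambda(G)\ge R^2-O(\tau)$ by (8). The order $k$ of $G$ is the smallest present. There are at most $n$ gaps, so $h\le n(2h/k+6c)$, which gives $3k\le8n$.

It remains to show that the next greedy point $x=(a,v)$ has $a=0$ and splits $G$ in a balanced way. We compare it with $x^*=(0,v^*)$, where $v^*$ and $\Lambda^*$ now refer to $G$. Note that
$$1+r^2/9-O(ch)\le\Lambda^*\le1+r^2/4+O(ch),\qquad\Lambda(G)\ge1+r^2-O(ch).\tag{10}$$
The point $x^*$ improves nothing outside $\mathcal X_G$. By (10) and Lemma 1, its gain is at least $W(G)-p^{-3}J$.

*Step 1: every $z\notin\mathcal X_G$ improved by $x$ has $D(z)^2\le\Lambda(G)-c\ell/3$.*

Let $H=\{D^2\ge R^2-c\ell/2\}$. It suffices to show that $x$ improves no point of $H\setminus\mathcal X_G$. This set is empty if $G'$ does not exist.

Otherwise, cut $H\cap\mathcal X_G$ and $H\cap\mathcal X_{G'}$ according to the signs of the coordinates of $\xi$. This gives pieces $H_w$ and $H'_w$, indexed by the vertices $w$ of $S$. By symmetry, their weights $\omega$ and $\omega'$ do not depend on $w$. The complement of $H$ has weight at most $p^{-3}J$. Hence $\omega\ge2^{-d-1}J$, and Lemma 2(iii) gives $\omega'\le(1-c/2)\omega$.

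Let $x_0$ be the design point between $G$ and $G'$. By (6) and (8), the midpoint of any $z\in H_w$ and $z'\in H'_{-w}$ is within $O(c)$ of $x_0$. With $\Delta(z)=D(z)^2-\|z-x\|^2$, inequality (2) gives $\Delta(z)+\Delta(z')\le O(c^2)$.

If $x$ improves points in both $H_w$ and $H'_{-w}$, then $\Delta\le O(c^2)$ throughout both sets. Its gain there is then at most $O(pc^2)(\omega+\omega')\le\omega/2$. So the gain on $H_w\cup H'_{-w}$ is always at most $\omega$, and it is at most $(1-c/2)\omega$ if a point of $H'_{-w}$ is improved.

If this happened for some $w$, the total gain would be at most $W(G)-c\omega/2+p^{-3}J$. Since $c\ge1/p$, this is less than the gain of $x^*$, a contradiction.

*Step 2: the height $v$ is that of a balanced split of $G$.*

Let $\widetilde D=\min(D,\|\cdot-x\|)$, and let $\Lambda$ be the maximum of $\widetilde D^2$ on $\mathcal X_G$. Put $\sigma=\max_{\xi\in S}a\cdot\xi\ge0$. At each height $y$, some corner $z$ satisfies
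$$\|z-x\|^2\ge f(y)^2+(y-v)^2+\sigma.\tag{11}$$
Consequently $\Lambda=\Lambda(G)$ if $v\notin G$, and $\Lambda\ge\max(\Lambda_-,\Lambda_+)$ if $v\in G$. In both cases, (7) and (10) give $\Lambda\ge1+r^2/10$.

We claim that every improved point $z=(\xi,y)\notin\mathcal X_G$ satisfies
$$D(z)^2\le\Lambda-\tau.\tag{12}$$
Let $x_0=(0,t)$ be the design point bounding $G$ on the side of $z$, and let $u=|y-t|$. The open half-space $\Pi$ of points closer to $x$ than to $x_0$ contains $z$ but not $x_0$. It therefore contains a corner $z_1=(f(y)w,y)$, and $D(z)\le\|z_1-x_0\|$. There are three cases.

(a) If $u\le r/4$, then $D(z)^2\le1+r^2/16$, and (12) holds.

(b) Suppose $u\ge r+3c$. The line from $z_1$ through $x_0$ reaches height $m$ at $(-f(y)(r/u)w,m)$, which is outside $\Pi$. This point belongs to $\mathcal X$, because $f(y)r\le f(m)r+chr\le f(m)u$. Hence some corner at height $m$ is outside $\Pi$, and so is not improved. Thus $\Lambda=\Lambda(G)$, and Step 1 gives (12).

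(c) Otherwise, put $u'=\min(r,u+3c)$. Let $y'\in G$ be at distance $u'$ from $t$, and set $z'=(-f(y')w,y')$. The midpoint of $z_1$ and $z'$ is within $O(c)$ of $x_0$, and $D(z')=\|z'-x_0\|$. Since $z_1\in\Pi$, inequality (2) gives $\Lambda\ge D(z')^2-O(c^2)$. If $u'=r$, then $D(z')^2=\Lambda(G)$ and Step 1 applies. If $u'=u+3c$, then
$$D(z')^2-\|z_1-x_0\|^2\ge u'^2-u^2-2c(u+u')=c(u+u')\ge cr/2\gg\tau.$$
This proves (12).

We have $\operatorname{vol}\mathcal X\le p\operatorname{vol}\mathcal X_G$. By (12) and Lemma 1, the gain of $x$ outside $\mathcal X_G$ is at most $p^{-2}\int_{\mathcal X_G}\widetilde D^p$. Since $x$ is at least as good as $x^*$,
$$(1-p^{-2})\int_{\mathcal X_G}\widetilde D^p\le\operatorname{vol}(\mathcal X_G)\,(\Lambda^*)^{p/2}.$$
Lemma 1 now gives $\Lambda\le\Lambda^*+\tau$. By (10) we get $v\in G$, and by (7) the split is balanced.

*Step 3: $\sigma\ll\bar r^2$, where $\bar r$ refers to the split at $v$.*

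Each design point bounding $G$ has height at distance $2\bar r+O(c)$ from $v$. Move from $v$ towards one of them by $(1-\varepsilon)\bar r$, where $0<\varepsilon<1$. At the corner given by (11),
$$D^2\ge1+(1+\varepsilon)^2\bar r^2-O(ch),\qquad\|z-x\|^2\ge1+(1-\varepsilon)^2\bar r^2+\sigma-O(ch).$$
The smaller of these two squared distances is at most $\Lambda\le1+\bar r^2+O(ch)$. Choose $\varepsilon$ to be a sufficiently large constant multiple of $ch/\bar r^2\ll1$. Then $D^2>\Lambda$, so the second inequality gives $\sigma=O(ch)\ll\bar r^2$. Since $a\in S$, we also have $\|a\|^2\le\sigma$.

*Step 4: $a=0$.*

Let the coordinate $a_1$ vary between its actual value and 0, keeping the other coordinates of $x$ fixed. This does not increase $\sigma$. Put $g=\|z-x\|$, let $\mathcal V$ be the cell of the moving point, and define
$$\Psi(a_1)=\int_{\mathcal V}(\xi_1-a_1)g^{p-2}.$$
This function vanishes at 0 by symmetry, and at the actual value by (1). It suffices to prove $\Psi'<0$.

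Let $x_0$ be a design point bounding $G$. By Step 3, $\|x-x_0\|=(2+o(1))\bar r$, and the bisector of $x$ and $x_0$ crosses $\mathcal X$ at heights with $|y-v|=(1+o(1))\bar r$. These one or two bisectors cut out $\mathcal V$, and $|y-v|\le(1+o(1))\bar r$ on $\mathcal V$.

Let $\Sigma$ be the union of the corresponding facets, and put $\chi=(\xi_1-a_1)^2$. Define
$$A_0=\int_{\mathcal V}g^{p-2},\qquad A_1=\int_{\mathcal V}\chi g^{p-4},\qquad A_2=\int_\Sigma\chi g^{p-2}.$$
As $a_1$ increases, a bisector moves outwards with normal speed $(\xi_1-a_1)/\|x-x_0\|$. Therefore
$$\Psi'=-A_0-(p-2)A_1+(1+o(1))A_2/(2\bar r).$$

To bound $A_2$, use the vector field $U=(y-v)\,(-c\xi/f(y),\,1)$. It is tangent to the lateral boundary of $\mathcal X$ and points outwards on the top and bottom. On $\Sigma$, its outward normal component is $(1+o(1))\bar r$. On $\mathcal V$,
$$(z-x)\cdot U\le(1+o(1))\bar r^2,\qquad g^2\operatorname{div}U=O(1)\ll p\bar r^2,\qquad\nabla\chi\cdot U=O(c\bar r).$$
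The divergence theorem applied to $\chi g^{p-2}U$ gives
$$A_2\le(1+o(1))(p-2)\bar rA_1+O(c)A_0.$$
Hence $\Psi'\le-(1-o(1))A_0-(\frac12-o(1))(p-2)A_1<0$, and so $a_1=0$. The same argument applies to each coordinate of $a$. The enlarged design is regular, which completes the induction. ∎

### Proof of Theorem 3

Let $x=x_{n+1}$ have cell $\mathcal V$. Put $R=\mathsf{CR}(X_n)$, $\delta=d(x,X_n)$ and $\kappa=\nu/200$. We prove
$$\delta^2\ge\frac{\kappa^3R^2}{512(p+d)}.\tag{13}$$
This suffices, because covering radii do not increase along the sequence. We may assume $\delta\le\kappa R$.

Write $g=\|z-x\|$ and $\Delta=D^2-g^2$. On $\mathcal V$ we have $\Delta\ge0$ and $g\le R$. Set
$$\mathcal V'=\mathcal V\cap\{g\ge\kappa R\},\qquad M=\int_{\mathcal V'}g^p,\qquad T=V_d(\kappa R)^d(2\kappa R)^p.$$

*The part of the cell near $x$ is negligible.* Consider the ball of radius $R/3$ about a point farthest from $X_n$. By convexity, it meets $\mathcal X$ in volume at least $V_d(\nu R/3)^d$. That point therefore has gain at least $\frac12(2R/3)^pV_d(\nu R/3)^d$. Since $D\le g+\kappa R$, the gain of $x$ is at most $2^pM+T$. Comparing the two, and using $p+d\ge4$,
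$$\frac MT\ge\tfrac14(6\kappa)^{-p}66^d\ge\frac{33^{p+d-1}}{24\kappa}\ge\frac{256(p+d)}\kappa.\tag{14}$$

*The average improvement is of order at most $\delta^2$.* If $x_0\in X_n$ is nearest to $x$, then $\Delta\le\delta^2+2(z-x)\cdot(x-x_0)$. By (1) and (14),
$$\int_{\mathcal V}\Delta g^{p-2}\le\delta^2\int_{\mathcal V}g^{p-2}\le\frac{\delta^2(M+T)}{(\kappa R)^2}\le\frac{2\delta^2M}{(\kappa R)^2}.\tag{15}$$

*A random displacement cannot help.* Let $\eta=\kappa R/(2(p+d))$. Displace each coordinate of $x$ by $\pm\eta$, with independent fair signs, and let $g'$ be the distance to the displaced point. Optimality of $x$ implies
$$0\le\int_{\mathcal V}\big(\min(D,g')^p-g^p\big).\tag{16}$$
The contribution of $\mathcal V\setminus\mathcal V'$ is at most $T$. On $\mathcal V'$, the integrand is at most $\frac p2\Delta\,g'^{\,p-2}-(g^p-g'^{\,p})_+$.

For $z\in\mathcal V'$, write $g'^2=g^2-2\eta g\zeta+\eta^2d$, where $\zeta$ is a weighted sum of independent signs with variance 1. From $\mathsf Ee^{t\zeta}\le e^{t^2/2}$ we get
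$$\mathsf E\,g'^{\,p-2}\le g^{p-2}\exp\big(p(p+d)\eta^2/(2g^2)\big)\le2g^{p-2}.$$
Since $\mathsf E\zeta^4\le3$, the Paley–Zygmund inequality and symmetry give $\Pr\{\zeta\ge1/2\}\ge3/32$. On this event $g'^2\le g^2-\eta g/2$, so $g^p-g'^{\,p}\ge p\eta g^p/(8R)$.

Taking expectations in (16) and using (15),
$$0\le\frac{2p\delta^2M}{(\kappa R)^2}-\frac{3p\kappa M}{512(p+d)}+T.$$
With (14) and $p\ge2$, this gives (13). ∎

### Proof of Theorem 4

(i) Center the cube at $x_1=0$. For $t\ge0$, let $\phi(z,t)=\|z\|^p-(\|z\|^2-t)_+^{p/2}$. This function is nondecreasing in $\|z\|$, is concave and nondecreasing in $t$, and vanishes at $t=0$. With $\psi=\phi(\cdot,1/16)$, we thus have $\phi(z,t)\le(1+16t)\psi(z)$.

The candidate $(1/4,0,\dots,0)$ has gain at least $\int_{z_1\ge1/4}\psi\ge\frac14\int\psi$.

Let $\delta=\|x_2\|$ and $t(z)=2z\cdot x_2-\delta^2$. The gain of $x_2$ is $\int\phi(z,t(z)_+)\,dz$. For uniform $z$, conditionally on the absolute values of its coordinates, Hoeffding's inequality gives
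$$\Pr\{t>s\}\le e^{-(s+\delta^2)^2/(2\delta^2)}\le e^{-\delta^2/2-s}\qquad(s\ge0).$$
The gain of $x_2$ is therefore at most $17e^{-\delta^2/2}\int\psi$. Hence $\delta^2\le2\log68<9$. Of two opposite vertices, one is not improved, so $\mathsf{CR}(X_2)=\sqrt d/2$ and $\rho(X_2)\ge\sqrt d/3$.

(ii) Here $d$ is fixed and $o(1)$ refers to $p\to\infty$. With $\tau$ as before, $c^2\ll\tau\ll c\ll h$. These relations suffice for Lemma 1 and for (6)–(9) applied to the first point.

Thus $x_1=(0,h/2-c+O(\tau))$. All but a fraction $o(1)$ of the weight $J=J(X_1)$ lies in neighborhoods of radius $O(\tau)$ of the $2^d$ vertices. Each neighborhood has weight $(2^{-d}+o(1))J$.

Pair the vertex $z_w=(w,0)$ with $z'_w=(-f(h)w,h)$. Their midpoint is $x_1+c\,m_w+O(\tau)$, where $m_w=(hw/2,1)$ and $1\le\|m_w\|\le\sqrt2$. If a candidate improves a point in each neighborhood of a pair, it also improves the midpoint of these two points. It then lies within $2\sqrt2c+O(\tau)\le3c$ of $x_1$. Every candidate farther than $3c$ from $x_1$ therefore has gain at most $(\frac12+o(1))J$.

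We exhibit a larger gain. Fix $w$. The vectors $(2w',-h)$, for $w'$ a vertex of $S$, are pairwise non-parallel, and $m_w$ is orthogonal to $(2w,-h)$. We can therefore fix $b$ with $\|b-m_w\|\le1/2$ that is orthogonal to $(2w,-h)$ and to none of the others. Let $b_p$ be the projection of $b$ onto $(z_w-z'_w)^\perp$, so that $b_p\to b$. Consider the candidate $x_1+cb_p$.

On both neighborhoods of the chosen pair, it reduces the squared distance by
$$c^2\big(2b\cdot m_w-\|b\|^2+o(1)\big)\ge(\tfrac34-o(1))c^2.$$
As $D^2\le2+o(1)$ and $pc^2=16$, their weights are multiplied by at most $e^{-3}+o(1)<1/4$. In every other pair, the squared distance on one neighborhood decreases by an amount of order $c\gg1/p$, which removes all but a fraction $o(1)$ of its weight. The total gain is at least $(\frac12+2^{-d-1}-o(1))J$.

Hence $\|x_2-x_1\|\le3c=12/\sqrt p$. Since $\mathsf{CR}(X_2)\ge\mathsf{CR}(X_1)-3c\ge1$, we obtain $\rho(X_2)\ge\sqrt p/6$. ∎
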